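\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\PoA}{\mathit{PoA}}
\newcommand{\PoS}{\mathit{PoS}}

\title{Timed Network Games with Polynomial Latencies\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timed network games, introduced by Avni, Guha, and Kupferman, model selfish routing in networks with clocks, where only players who use a resource at the same time congest each other. Their price of anarchy obeys the worst-case bounds of untimed games. For untimed games much more is known: on a fixed network with polynomial latencies, the price of anarchy tends to $1$ as the number of players grows.

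We show that this fails in the presence of clocks, and we determine the law that replaces it. Fix a timed network with non-strict guards whose latencies are polynomials with non-negative coefficients. Let the number of players grow, with the source--target pairs in fixed positive proportions. We prove that the price of anarchy and the price of stability both converge to
\[
\rho(a,d)=\Big(\frac{a+1}{d+1}\Big)^{\frac{1}{d+1}}\Big(\frac{1}{a+1}+\frac{d}{d+1}\Big),
\]
where the integers $0\le a\le d$ are the degrees of a waiting area and of a bottleneck of the network. The limit is thus independent of the coefficients and of the proportions, and it is smaller than $2$ whatever the degrees are. For affine latencies it is either $1$ or $3/\sqrt8\approx1.061$. Every pair $(a,d)$ occurs with one clock, the bound $2$ is tight, and deciding whether the limit is $1$ is PSPACE-complete. For nonzero latencies of degree at most four, we also obtain tight asymptotic bounds with no assumption on the proportions.
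\end{abstract}

\section{Introduction}

In a \emph{network game} (NG) \cite{Ros73}, selfish players pick paths in a graph. The price of a resource is a function, called its \emph{latency}, of the number of players who use it, regardless of when they do so. Avni, Guha, and Kupferman made the model sensitive to time by introducing \emph{timed network games} (TNGs) \cite{AGK17,AGK18,AGK23}. There, the resources are the vertices, and a player pays for each moment in a vertex according to the number of players present at that moment. Movement is constrained by clocks, which are tested and reset on the edges as in timed automata \cite{AD94}. In a \emph{global} TNG there is one clock and there are no resets.

A basic question about this model is whether time changes the damage caused by selfishness. The damage is measured by comparing the cost of a \emph{Nash equilibrium} (NE) with that of the \emph{social optimum} (SO). The ratio is the \emph{price of anarchy} (PoA) \cite{KP09} for the worst NE and the \emph{price of stability} (PoS) \cite{AD+08} for the best one. In the worst case, time does no additional harm. It is shown in \cite{AGK18} that TNGs have equilibria and inherit the upper bounds of untimed games. For the PoA these are $5/2$ for affine latencies and $D^{\Theta(D)}$ for polynomials of degree $D$ \cite{CK05,ADGMS11}.

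Worst-case bounds allow the network to be tailored to its players. A road system or a communication network, however, is fixed, and it serves very many users. In this regime, known as \emph{heavy traffic}, the PoA of an NG with polynomial latencies tends to $1$ \cite{CCMS20,WMCX21,WMRX23}. The following example shows that a single clock reset changes this.

\begin{example}\label{ex:gate}
In the network of Figure~\ref{fig:gate}, $k$ players travel from $s$ to $u$. They may wait in $s$, at a price of $1$ per time unit. They must then spend exactly one time unit in $b$, where the price equals the load.

Let $k=n(n+1)/2$, and let $n-t$ players enter $b$ at time $t$, for $0\le t<n$. Everyone pays $n$. Entering at another integral time costs at least $n+1$, and the cost of entering at a fractional time is a convex combination of the costs at the two adjacent integral times. So this is an NE, and its cost is $kn\sim\sqrt2\,k^{3/2}$. A central planner is more patient. She equalizes marginal costs by admitting about $\sqrt k-t/2$ players at time $t$, for $0\le t\le 2\sqrt k$, at a total cost of about $\frac43k^{3/2}$. The ratio tends to $3/\sqrt8>1$. \hfill\qed
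\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node[draw,circle,label=below:{$\ell_s(z)=1$}] (s) at (0,0) {$s$};
\node[draw,circle,label=below:{$\ell_b(z)=z$}] (b) at (3.5,0) {$b$};
\node[draw,circle,label=below:{$\ell_u(z)=1$}] (u) at (7,0) {$u$};
\draw[->] (s) -- node[above] {$x:=0$} (b);
\draw[->] (b) -- node[above] {$x=1$} (u);
\end{tikzpicture}
\caption{A network that remains inefficient in heavy traffic.}
\label{fig:gate}
\end{figure}

Two lines of work are close to ours. The first concerns untimed games. Colini-Baldeschi, Cominetti, Mertikopoulos, and Scarsini \cite{CCMS20} proved that the PoA tends to $1$ in nonatomic games with polynomial latencies. Wu, M\"ohring, Chen, and Xu \cite{WMCX21} allowed the demands to grow at arbitrary rates, and Wu, M\"ohring, Ren, and Xu \cite{WMRX23} treated atomic games. In all these results the set of resources is fixed and finite. In a TNG, a resource is a vertex at a given time, and the number of resources in use may grow with the number of players.

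The second line is the study of departure-time choice in transportation economics. Henderson \cite{Hen74} and Chu \cite{Chu95} analyze a continuum of commuters on a single road whose delay is a power of the flow. Example~\ref{ex:gate} is a timed-network version of their model, and the constants $\rho(0,d)$ below can be read off from its solution. Their limit, $2$, is the familiar ratio between the equilibrium and optimal costs in Vickrey's bottleneck model \cite{Vic69,ADL90}. These results come from explicit calculations for one road. Our subject is an arbitrary timed network, for which no explicit solution is available. Other work on routing over time studies existence, worst-case efficiency, or queueing dynamics \cite{HMRT11,KS11,SST18}, or gives algorithms for the PoA of a game with a given number of players \cite{BMSS20,GMS22}.

We determine the heavy-traffic behavior of every timed network, in the model of \cite{AGK18}, whose latencies are polynomials with non-negative coefficients. We associate with the network and its source--target pairs a \emph{type} $(a,d)$, where $0\le a\le d$. Roughly, $a$ is the least degree of vertices in which the crowd can be held, and $d$ is the least degree of a bottleneck through which it can then be released. Let
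\begin{equation}\label{eq:rho}
\beta(a,d)=\frac{d(a+1)}{d+1},\qquad
\rho(a,d)=\Big(\frac{a+1}{d+1}\Big)^{\frac{1}{d+1}}\Big(\frac{1}{a+1}+\frac{d}{d+1}\Big).
\end{equation}
Suppose that the number $k$ of players grows and that the share of each source--target pair tends to a positive limit. Our main result, Theorem~\ref{thm:main}, states that for some $\gamma>0$ the SO costs $(\gamma+o(1))k^{1+\beta(a,d)}$, and that \emph{every} NE costs $\rho(a,d)+o(1)$ times as much.

The constant $\gamma$ depends on the details of the network, but the ratio does not. The topology and the guards affect it only through the type, and the values of the coefficients do not affect it at all. With affine latencies, only the limits $1$ and $3/\sqrt8$ are possible. With arbitrary degrees, the limit is below $2$, in contrast with the worst-case bound $D^{\Theta(D)}$. It equals $1$ exactly when $a=d$, which is always the case for global TNGs. Thus, clock resets make a difference for equilibrium inefficiency, and not only for expressive power.

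The proof has to overcome two difficulties. First, waiting need not mean standing still. A player may have to circle through congested vertices, with different cycles having different periods, so it is not clear that the normalized costs converge at all. We show that a near-optimal fractional schedule can be \emph{stretched} in time by any large factor, by pumping cycles and adding a random delay. Stretching yields convergence. It also shows that the social cost and the potential are asymptotically minimized by the same schedules run at two different speeds, which is why $\gamma$ cancels. Second, time is dense, and there may be uncountably many equilibria that are not integral. We handle all of them at once by a convexity argument.

We complement the main theorem in two ways. We remove the assumption on the shares when all latencies are nonzero and their degrees satisfy an arithmetic condition, which always holds up to degree four (Theorem~\ref{thm:uniform}). We also show that every type occurs and that the type can be computed in polynomial space, with a matching lower bound (Theorems~\ref{thm:types} and~\ref{thm:pspace}).

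\section{Preliminaries}

\subsection{Timed networks and timed network games}
We use the model of \cite{AGK18}, with the players grouped by their source and target. For $m\in\Nat$, let $[m]=\{1,\dots,m\}$. A \emph{guard} over a finite set $C$ of clocks is a conjunction of constraints $x\le n$, $x=n$, or $x\ge n$, with $x\in C$ and $n\in\Nat$. A \emph{timed network} $\zug{C,V,E}$ is a finite directed graph in which each edge carries a guard and a set of clocks that it resets.

A \emph{timed path} consists of successive edges $e_1,\dots,e_n$, where $e_j$ leads from $v_{j-1}$ to $v_j$, and real times $0=t_0\le t_1\le\dots\le t_n$. When $e_j$ is traversed, a clock has the value $t_j-t_{j'}$, where $j'<j$ is the index of the last edge that reset it, or $0$ if there is none. These values must satisfy the guard of $e_j$. The path \emph{occupies} $v_j$ during $[t_j,t_{j+1})$, and occupies no vertex from time $t_n$ on. It is \emph{integral} if all the times $t_j$ are integers.

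A \emph{polynomial network} is a tuple $\A=\zug{C,V,E,\{\ell_v\}_{v\in V},\zug{s_i,u_i}_{i\in[m]}}$, where $\zug{C,V,E}$ is a timed network and each latency $\ell_v$ is a polynomial with non-negative rational coefficients. The \emph{degree} of $v$ is the degree of $\ell_v$, and $c_v$ is its leading coefficient. If $\ell_v=0$, then $v$ is \emph{free}, its degree is $-1$, and $c_v=0$. We denote the largest degree by $D$.

An index $i\in[m]$ is a \emph{class}, and its \emph{strategies} are the timed paths from $s_i$ to $u_i$. We assume that every class has a strategy, and that every strategy spends some time in a vertex that is not free. Players who violate the second assumption pay nothing and disturb nobody, both in an equilibrium and in an optimum, so they can be deleted.

A \emph{demand} $\bar k=\zug{k_1,\dots,k_m}\in\Nat^m$ defines a TNG $\A[\bar k]$ with $k_i$ players of class $i$. We write $|\bar k|=\sum_ik_i$. A \emph{profile} $P$ gives each player a strategy of her class. Let $x^P_v(t)$ be the number of players who occupy $v$ at time $t$. Each of them pays at rate $\ell_v(x^P_v(t))$, and $\cost(P)$ is the total paid by all the players.

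\subsection{Stability and efficiency}
A profile is an NE if no player can pay less by changing only her own strategy. Every TNG has an NE \cite{AGK18}. We write $\SO(\bar k)$ for the infimum of $\cost(P)$ over the profiles of $\A[\bar k]$. For $\bar k\ne0$, we write $\PoA(\bar k)$ and $\PoS(\bar k)$ for the supremum and the infimum of $\cost(P)/\SO(\bar k)$ over the NEs.

\subsection{Loads and their costs}
A \emph{load} $x$ assigns to each vertex $v$ a non-negative step function $x_v$ on $[0,\infty)$ with bounded support. For a family $G=\{G_v\}_{v\in V}$ of functions, let $G(x)=\sum_v\int_0^\infty G_v(x_v(t))\,dt$. Throughout, $G$ is one of the two families
\[
S_v(z)=z\,\ell_v(z)\qquad\text{and}\qquad\Phi_v(z)=\int_0^z\ell_v(r)\,dr .
\]
Thus $S(x^P)=\cost(P)$, and $\Phi\le S$ is the Beckmann potential \cite{BMW56}. If $v$ has degree $j\ge0$, then the leading term of $G_v$ is $w^G_jc_vz^{j+1}$, where $w^S_j=1$ and $w^\Phi_j=1/(j+1)$.

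Each $G_v$ is a polynomial with non-negative coefficients and no constant term. Hence $G$ is monotone, and for all $\mu\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:basic}
G(\mu x)\le\mu^{D+1}G(x),\qquad G(x)+G(y)\le G(x+y)\le(1+\epsilon)G(x)+B_\epsilon G(y).
\end{equation}
Here and below, $B_\epsilon$ denotes a constant that depends only on $\epsilon$ and $\A$. We often use the following consequence: if $G(x)=O(Z)$ and $G(y)=o(Z)$, then $G(x+y)=G(x)+o(Z)$.

The \emph{volume} of a load is $\vol(x)=\sum_{\deg v\ge1}\int_0^\infty x_v(t)\,dt$, the total time spent in vertices whose latency is not constant.

\section{The Type of a Network}

\subsection{From timed paths to walks}
We first describe the integral strategies by a finite graph. Let $\chi$ be the largest constant in a guard. A \emph{state} is a pair $\zug{v,\kappa}$, with $v\in V$ and $\kappa:C\to\{0,\dots,\chi+1\}$, where $\chi+1$ stands for all values above $\chi$. There are $N=|V|(\chi+2)^{|C|}$ states.

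Suppose that a sequence of edges, possibly empty, leads from $\zug{v,\kappa}$ to $\zug{v',\kappa'}$ with no delay. Then there is an \emph{arc} with label $v'$ from $\zug{v,\kappa}$ to $\zug{v',\min(\kappa'+1,\chi+1)}$. A state is \emph{final} for class $i$ if a non-empty sequence of edges leads from it to $u_i$ with no delay. Let $H_i$ be the graph induced by the states from which a final state for class $i$ is reachable.

A \emph{walk} of class $i$ is a finite or infinite sequence of successive arcs of $H_i$ that starts in $\zug{s_i,0}$. A \emph{route} is a finite walk that ends in a final state. Positions in a walk are numbered from $0$. An arc with label $v$ in position $t$ means that $v$ is occupied during the \emph{slot} $[t,t+1)$. With this reading, routes and integral strategies give rise to the same occupations of vertices over time.

A \emph{cycle} is a non-empty closed sequence of successive arcs. Note that any $N$ consecutive arcs contain a cycle. The degree of an arc is that of its label. The degree of a walk or a cycle is the largest degree of its arcs, or $-1$ if it has none.

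A \emph{flow} $f=\zug{f_1,\dots,f_m}$ consists of a finitely supported probability distribution $f_i$ over the finite walks of each class $i$. It is a \emph{route flow} if all its walks are routes. For a real vector $\bar k\ge0$, the load $\bar k\cdot f$ is constant in each slot, and its value for $v$ in slot $t$ is
\[
\sum_i k_i\Pr\nolimits_{f_i}[\text{the walk has an arc with label $v$ in position $t$}].
\]
Let $\opt_G(\bar k)$ be the infimum of $G(\bar k\cdot f)$ over all route flows $f$. The next lemma uses the digitization of Henzinger, Manna, and Pnueli \cite{HMP92}.

\begin{lemma}\label{lem:digit}
For every profile $P$ of $\A[\bar k]$ and each $G\in\{S,\Phi\}$, there is an integral profile $P'$ with $G(x^{P'})\le G(x^P)$. In particular, $G(x^P)\ge\opt_G(\bar k)$.
\end{lemma}
\begin{proof}
For $\theta\in[0,1)$, replace each time $t_j$ in $P$ by $\lceil t_j-\theta\rceil$. This map is monotone, fixes $0$, and commutes with adding integers. It therefore preserves all constraints $t_j-t_{j'}\le n$ and $t_j-t_{j'}\ge n$, and yields an integral profile $P_\theta$. For $t\in\Nat$, we have $\lceil t_j-\theta\rceil\le t<\lceil t_{j+1}-\theta\rceil$ iff $t_j\le t+\theta<t_{j+1}$. So the load of $P_\theta$ in slot $t$ is the load of $P$ at time $t+\theta$. Hence $G(x^P)=\int_0^1G(x^{P_\theta})\,d\theta$, and some $P_\theta$ is as required. The empirical distributions of its routes form a route flow with the same load.
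\end{proof}

\subsection{The heavy-traffic law}

\begin{definition}\label{def:type}
The \emph{type} of $\A$ is the pair $(a,d)$ defined as follows.
\begin{itemize}
\item $a$ is the least $j\ge0$ such that every class has a route or an infinite walk of degree at most $j$. Vertices and arcs of degree at most $a$ are \emph{low}, and the others are \emph{high}.
\item A state of $H_i$ is a \emph{haven} if it is final or lies on a cycle of degree less than $a$. An \emph{escape} is a finite walk that ends in a haven and has no high arc in a position smaller than $N$.
\item $d$ is the least $j\ge a$ such that every class has an escape of degree at most $j$.
\end{itemize}
\end{definition}

Escapes exist: a low route is an escape, and the first $N$ arcs of an infinite low walk can be continued to a final state. Intuitively, a player in a haven is no longer part of the crowd, as she can either finish or wait at a price of lower order. A player on an escape passes a low cycle before her first high arc, so she can choose when to enter the bottleneck. The network of Example~\ref{ex:gate} has type $(0,1)$.

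We can now state the main result. Recall the functions $\beta$ and $\rho$ from \eqref{eq:rho}.

\begin{theorem}\label{thm:main}
Let $\A$ be a polynomial network of type $(a,d)$, and let $\bar q=\zug{q_1,\dots,q_m}$ be a vector of positive numbers whose sum is $1$. There is $\gamma>0$ such that, along every sequence of demands $\bar k$ with $k=|\bar k|\to\infty$ and $\bar k/k\to\bar q$,
\[
\SO(\bar k)=(\gamma+o(1))\,k^{1+\beta(a,d)}
\qquad\text{and}\qquad
\lim\PoA(\bar k)=\lim\PoS(\bar k)=\rho(a,d).
\]
\end{theorem}

We prove the theorem in Sections~\ref{sec:flows} and~\ref{sec:ineff}. The possible limits behave as follows.

\begin{lemma}\label{lem:rho}
We have $\rho(a,a)=1$, and $1<\rho(a,d)\le\rho(0,D)<2$ whenever $0\le a<d\le D$. Moreover, $\rho(0,D)\to2$ as $D\to\infty$.
\end{lemma}
\begin{proof}
Let $\alpha=1/(a+1)$ and $\xi=1/(d+1)$. Then $\rho=(\xi/\alpha)^\xi(1+\alpha-\xi)$, which is less than $2$ and equals $1$ when $\xi=\alpha$. For $0<\xi<\alpha\le1$,
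\[
\frac{\partial\ln\rho}{\partial\alpha}=\frac{(\alpha-\xi)(1-\xi)}{\alpha(1+\alpha-\xi)}>0,\qquad
\frac{\partial\ln\rho}{\partial\xi}=\ln\frac\xi\alpha+\frac{\alpha-\xi}{1+\alpha-\xi}\le-\frac{\alpha-\xi}{\alpha}+(\alpha-\xi)\le0 .
\]
This gives the remaining inequalities. Finally, $\xi^\xi(2-\xi)\to2$ as $\xi\to0$.
\end{proof}

\section{Optimal Flows}\label{sec:flows}

In this section we find the asymptotics of $\opt_S$ and $\opt_\Phi$. We fix $\A$, its type $(a,d)$, and a vector $\bar q$ as in Theorem~\ref{thm:main}, and we assume that
\begin{equation}\tag{$*$}\label{eq:star}
d\ge1,\text{ or $\A$ has no free vertex.}
\end{equation}
The remaining case is simpler and is treated in Section~\ref{sec:ineff}. For a real number $k\ge1$, let
\[
\tau=k^{(d-a)/(d+1)}\qquad\text{and}\qquad Z=k^{1+\beta(a,d)}=k^{a+1}\tau=\tau\,(k/\tau)^{d+1}.
\]
The last two expressions explain the exponents. Holding $k$ players for $\tau$ time units in vertices of degree $a$ has the same order of cost as releasing them at rate $k/\tau$ through vertices of degree $d$. Note that $\tau=o(k)$.

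For a flow $f$, we write $x^f=\bar q\cdot f$, so $x^f_v(t)\le1$. Sums over $t$ range over slots, and
\[
Q_j(f)=\sum_{\deg v=j}c_v\sum_t x^f_v(t)^{j+1}.
\]
An \emph{escape flow} is a flow all of whose walks are escapes of degree at most $d$. We show how to trim a cheap route flow to an escape flow, how to stretch an escape flow so that it suits a larger crowd, and how to complete the result to a route flow.

\subsection{Trimming}

\begin{lemma}\label{lem:trim}
For all $\Lambda,\epsilon>0$ there is $K$ such that the following holds for every $\delta>0$ and all sufficiently large $k$. If $f$ is a route flow with $\Phi(kx^f)\le\Lambda Z$, then there is an escape flow $g$ with $x^g\le(1+\epsilon)x^f$, each of whose walks has at most $K\tau$ arcs and at most $\delta\tau$ high arcs.
\end{lemma}
\begin{proof}
Let $x=x^f$, let $K\ge N$, and let $T=\lceil K\tau\rceil$. Consider a vertex $v$ of degree $j\ge0$. Keeping only the leading term of $\Phi_v$ gives
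\begin{equation}\label{eq:moment}
\sum_tx_v(t)^{j+1}\le\Lambda'\tau k^{a-j},
\end{equation}
where $\Lambda'$ depends only on $\Lambda$ and $\A$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_{t<T}x_v(t)\le T\,(\Lambda'/K)^{1/(j+1)}\,k^{-(j-a)/(j+1)}.
\end{equation}
Draw a class $i$ with probability $q_i$, draw a route from $f_i$, and cut it at its first haven. The expected number of arcs with label $v$ in the first $T$ positions of the resulting walk is at most the left side of \eqref{eq:holder}. We bound the probabilities of four bad events, for fixed $K$ and $\delta$ and as $k\to\infty$. All the bounds are uniform in $f$.

\begin{enumerate}
\item \emph{There is a high arc in a position smaller than $N$.} By \eqref{eq:moment}, a high vertex $v$ of degree $j$ has $x_v(t)\le(\Lambda'\tau/k)^{1/(j+1)}$ in every slot. So the probability is $o(1)$.
\item \emph{There is an arc of degree $j>d$ in the first $T$ positions.} Since $(j-a)/(j+1)>(d-a)/(d+1)$, the right side of \eqref{eq:holder} is $o(1)$, and so is the probability.
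\item \emph{There are more than $\delta\tau$ high arcs in the first $T$ positions.} By \eqref{eq:holder}, their expected number is $o(\tau)$. By Markov's inequality, the probability is $o(1)$.
\item \emph{There are at least $T$ arcs.} Then none of the first $T$ arcs leaves a haven. Any $N$ consecutive ones contain a cycle, and this cycle has degree at least $a$. So at least $\lfloor T/N\rfloor\ge T/(2N)$ of them have degree at least $a$. By \eqref{eq:holder} and Markov's inequality, the probability is at most $2N|V|(\Lambda'/K)^{1/(a+1)}+o(1)$.
\end{enumerate}

Choose $K$ so that $2N|V|(\Lambda'/K)^{1/(a+1)}<\frac{\epsilon}{1+\epsilon}\min_iq_i$. For large $k$, the walk of each class then avoids all four events with probability at least $1/(1+\epsilon)$. Let $g_i$ be the distribution of the walk of class $i$ conditioned on avoiding them.
\end{proof}

\subsection{Stretching}
If a schedule could be played $\lambda$ times more slowly, then its waiting areas would be occupied $\lambda$ times longer, and its bottlenecks would carry a $\lambda$ times thinner stream for $\lambda$ times longer. The guards do not allow us to rescale time. The next lemma shows that we can nevertheless achieve almost the same effect. Its last step averages a flow over a window of time, a device also used for flows over time in \cite{FS07}. We average only over shifts by multiples of all simple cycle lengths, which preserves any periodic pattern by which the players avoid each other. Let $M=N!$ and $c=\sum_vc_v$.

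\begin{lemma}\label{lem:stretch}
Let $g$ be an escape flow each of whose walks has at most $n$ arcs and at most $h$ high arcs. Let $L$ and $W$ be positive integers, and let
\[
\Delta=L+h+MN(h+1+n/L),\qquad \zeta=1+(2\Delta+1)/W .
\]
For every integer $\lambda\ge1$ there is an escape flow $g^\lambda$ whose walks have at most $\lambda(n+MW)$ arcs, such that $x^{g^\lambda}_v\le h/\lambda$ for all high $v$, and
\[
Q_a(g^\lambda)\le\lambda\big(\zeta^{a+1}Q_a(g)+2cMW\big),\qquad
Q_j(g^\lambda)\le\lambda^{-j}\zeta^{j+1}Q_j(g)\quad\text{for }j>a .
\]
\end{lemma}
\begin{proof}
We transform each walk $\pi$ of $g$ separately.

\emph{Decomposition.} A \emph{loop} is a factor of $\pi$ that is a low cycle whose length is at most $L$ and divisible by $M$. Cut the maximal low factors of $\pi$ into at most $h+1+n/L$ pieces of length at most $L$. Color each time $t$ by the state of $\pi$ at time $t$ together with $t\bmod M$. Scan a piece from its beginning as follows: jump to the last time in the piece that has the current color, then take one arc unless the piece has ended, and repeat. Each non-trivial jump skips a loop. No color is met in two rounds, so at most $MN$ arcs are taken. Thus, $\pi$ is a concatenation of loops and of at most $\Delta-L$ \emph{single} arcs, which include all the high arcs.

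\emph{Pumping.} Let $\pi'$ be obtained from $\pi$ by traversing each loop $\lambda$ times. It is a walk with the same last state. A high arc of $\pi$ has one copy in $\pi'$, and a low arc has at most $\lambda$ copies.

Consider the arc in position $t$ of $\pi$. Suppose that its factor (a loop or a single arc) starts in position $t_0$, has length $l$, and is preceded by $u$ single arcs. The loops before it have total length $t_0-u$, a multiple of $M$. Each copy of the arc is in a position $t'=t+(\lambda-1)(t_0-u)+rl$, where $0\le r<\lambda$, and $r=0$ for a single arc. Then $t'-\lambda t=rl-(\lambda-1)(u+t-t_0)$, and so
\begin{equation}\label{eq:track}
t'\ge t,\qquad t'\equiv t\pmod M,\qquad|t'-\lambda t|\le\lambda\Delta .
\end{equation}
In particular, $\pi'$ has no high arc in a position smaller than $N$.

\emph{Delaying.} If $\pi'$ has fewer than $N$ arcs, we keep it as it is. Otherwise, its first $N$ arcs contain a low cycle, whose length divides $M$. Draw $r'$ uniformly from $\{0,\dots,\lambda W-1\}$, and insert additional traversals of this cycle of total length $Mr'$. The result is an escape of degree at most $d$ with at most $\lambda(n+MW)$ arcs. This defines $g^\lambda$.

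\emph{The load.} Call the first $N$ arcs of $\pi'$ and the inserted arcs \emph{early}. They are low, and they lie in positions smaller than $N+\lambda MW\le2\lambda MW$. Every other arc of $\pi'$ moves from its position $t'$ to $t'+Mr'$, so it lands in any given slot $s$ with probability at most $1/(\lambda W)$. This proves that $x^{g^\lambda}_v\le h/\lambda$ for high $v$. By \eqref{eq:track}, such an arc can land in $s$ only if it is a copy of an arc of $\pi$ whose position is in
\[
J(s)=\{t\in\Nat:\ t\equiv s\ (\mathrm{mod}\ M)\ \text{ and }\ {-\lambda\Delta}\le s-\lambda t\le\lambda(\Delta+MW)\}.
\]
Let $n_v=\lambda$ for low $v$ and $n_v=1$ for high $v$. Averaging over $\pi$, the contribution to $x_v^{g^\lambda}(s)$ of the arcs that are not early is at most
\[
y_v(s)=\frac{n_v}{\lambda W}\sum_{t\in J(s)}x^g_v(t).
\]
Each set $J(s)$ has at most $W+2\Delta+1=\zeta W$ elements, and each $t$ belongs to at most $\lambda\zeta W$ of these sets. Hence, for $p\ge1$, H\"older's inequality gives
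\[
\sum_sy_v(s)^p\le\Big(\frac{n_v}{\lambda W}\Big)^p(\zeta W)^{p-1}\cdot\lambda\zeta W\sum_tx^g_v(t)^p
=\lambda\Big(\frac{n_v\zeta}{\lambda}\Big)^p\sum_tx^g_v(t)^p .
\]
For vertices of degree $j>a$, take $p=j+1$. For vertices of degree $a$, take $p=a+1$, and bound the load by $1$ in the first $2\lambda MW$ slots.
\end{proof}

\subsection{Completing}
We say that a family $\{f^{(k)}\}_{k\ge1}$ of route flows is \emph{tame} if $\vol(kx^{f^{(k)}})=o(Z)$ and $kx^{f^{(k)}}$ is a sum $y+z$ of two loads such that:
\begin{itemize}
\item $y$ is supported on the vertices of degree $a$ or $d$ and on the first $O(\tau)$ slots, and each slot contributes $O(Z/\tau)$ to $S(y)$;
\item $S(z)=o(Z)$.
\end{itemize}
The bound on the volume will allow us to pass from flows to profiles. The form of $y$ is used again in Section~\ref{sec:uniform}.

\begin{lemma}\label{lem:complete}
Let $\{g^{(k)}\}_{k\ge1}$ be escape flows whose walks have $O(\tau)$ arcs, with $x_v^{g^{(k)}}=O(1/\tau)$ for all high $v$. There is a tame family $\{f^{(k)}\}$ such that, for $G\in\{S,\Phi\}$,
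\[
G(kx^{f^{(k)}})=\sum_{j\in\{a,d\}}w^G_jk^{j+1}Q_j(g^{(k)})+o(Z).
\]
\end{lemma}
\begin{proof}
The load $kx^{g^{(k)}}$ is supported on the first $O(\tau)$ slots. It is at most $k$ on low vertices, $O(k/\tau)$ on high vertices, and $0$ on vertices of degree above $d$. Consider the monomials of the functions $G_v$. On low vertices, those with exponent at most $a$ contribute $O(\tau k^a)=o(Z)$. On high vertices, those with exponent at most $d$ contribute $O(\tau(k/\tau)^d)=o(Z)$. Only the leading monomials of the vertices of degree $a$ or $d$ remain. Let $y$ be the restriction of $kx^{g^{(k)}}$ to these vertices. Then $y$ has the required form, $G(y)$ is as in the statement, and the rest of $kx^{g^{(k)}}$ costs $o(Z)$.

It remains to continue the walks that end in a haven that is not final. Such a haven lies on a simple cycle of degree less than $a$. Let $\eta=1/(D+1)$. Let $R=\lceil k^{1-\eta}\rceil$ if $a\ge1$, and $R=\lceil k\rceil$ if $a=0$. The walk goes around the cycle a number of times that is uniform in $\{0,\dots,R-1\}$, and then follows a fixed sequence of at most $N$ \emph{exit} arcs to a final state. This defines $f^{(k)}$.

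Each exit arc lands in a given slot with probability at most $1/R$. After scaling by $k$, the load of the exit arcs is therefore at most $Nk/R$ everywhere, and it sums to at most $Nk$ over all vertices and slots. Its social cost is $O(k(1+k/R)^D)$.

Suppose that $a\ge1$, so $Z\ge k^{a+1}\ge k^2$. The exit arcs cost $O(k^{2-\eta})=o(Z)$. The load due to the cycles is at most $k$, sums to at most $kNR$, and is on vertices of degree less than $a$. So it costs $O(Rk^a)=o(Z)$. All routes have $O(\tau+R)=o(k)$ arcs, so the volume is $o(k^2)=o(Z)$.

Suppose that $a=0<d$, so $k=o(Z)$. The cycles are free, and the exit arcs cost $O(k)$. Only high vertices count towards the volume, which is thus $O(\tau\cdot k/\tau)+O(k)=o(Z)$.

Finally, if $a=d=0$, then by \eqref{eq:star} all havens are final. Nothing is added, and the volume is $0$. In all three cases the lemma follows from \eqref{eq:basic}.
\end{proof}

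\subsection{The cost of an optimal flow}
Let $\omega_G=(w^G_a)^{d/(d+1)}(w^G_d)^{1/(d+1)}$. The point of the next theorem is that one constant $\gamma$ serves both the social cost and the potential. As in the proof of Fekete's subadditive lemma, we obtain convergence by showing that a good solution at one scale yields good solutions at all much larger scales.

\begin{theorem}\label{thm:flows}
Assume \eqref{eq:star}. There is $\gamma\in(0,\infty)$ such that $\opt_G(k\bar q)=(\gamma+o(1))\,\omega_GZ$ for both $G=S$ and $G=\Phi$. Moreover, for each $G$ and each $\epsilon>0$ there is a tame family with $G(kx^{f^{(k)}})\le(\gamma+\epsilon+o(1))\,\omega_GZ$.
\end{theorem}
\begin{proof}
We first show that $\opt_G(k\bar q)=\Theta(Z)$. For the upper bound, take any escape flow $g$. If $d=a$, apply Lemma~\ref{lem:complete} with $g^{(k)}=g$. If $d>a$, apply it with the flows $g^{(k)}=g^{\lceil\tau\rceil}$ of Lemma~\ref{lem:stretch}, for $L=W=1$. These have $Q_a=O(\tau)$ and $Q_d=O(\tau^{-d})$.

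For the lower bound, we claim that some class $i$ has no escape of degree less than $d$. If $d>a$, this holds by the minimality of $d$. If $d=a\ge1$, an escape of degree less than $a$ is a route or extends to an infinite walk of degree less than $a$, so the claim holds by the minimality of $a$. If $d=0$, then by \eqref{eq:star} there are no free vertices, and every escape is a non-empty route.

Now apply Lemma~\ref{lem:trim}, with $\epsilon=\delta=1$, to a route flow $f$ with $G(kx^f)\le\opt_G(k\bar q)+1$. Every walk of class $i$ in the resulting flow $g$ has an arc of degree exactly $d$. So the values $x^g_v(t)$ with $\deg v=d$ sum to at least $q_i$, and only $O(\tau)$ of them are nonzero. By H\"older's inequality, $Q_d(g)=\Omega(\tau^{-d})$. Hence $G(kx^f)\ge G(kx^g/2)=\Omega(Z)$.

It follows that
\[
\gamma=\min_{G\in\{S,\Phi\}}\ \liminf_{k\to\infty}\frac{\opt_G(k\bar q)}{\omega_GZ}
\]
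is positive and finite. It suffices to construct the tame families, as they show that both limits superior are at most $\gamma$.

Let $G_0$ attain the minimum, and fix $\epsilon\in(0,1)$. Let $K$ be given by Lemma~\ref{lem:trim} for $\Lambda=\gamma+1$ and $\epsilon$, and let $\delta=\epsilon^2/(4MN+4)$. Write $\tau_0$ and $Z_0$ for the values of $\tau$ and $Z$ at $k=k_0$. There are arbitrarily large $k_0$ for which some route flow $f$ has $G_0(k_0x^f)\le(\gamma+\epsilon)\omega_{G_0}Z_0$. Since $\Phi\le G_0$ and $\omega_{G_0}\le1$, Lemma~\ref{lem:trim} applies to $f$. It yields an escape flow $g$, whose walks have at most $K\tau_0$ arcs and at most $\delta\tau_0$ high arcs, such that
\begin{equation}\label{eq:seed}
\sum_{j\in\{a,d\}}w^{G_0}_jk_0^{j+1}Q_j(g)\le G_0(k_0x^g)\le\gamma_\epsilon\,\omega_{G_0}Z_0,
\qquad\text{where }\gamma_\epsilon=(1+\epsilon)^{D+1}(\gamma+\epsilon).
\end{equation}

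\emph{The case $d=a$.} Here $\omega_G=w^G_a$ and $Z=k^{a+1}$, so \eqref{eq:seed} says that $Q_a(g)\le\gamma_\epsilon$. Lemma~\ref{lem:complete} with $g^{(k)}=g$ gives a tame family whose cost is at most $(\gamma_\epsilon+o(1))\omega_GZ$.

\emph{The case $d>a$.} Let $\sigma_G(k)=\tau\cdot(w^G_d/w^G_a)^{1/(d+1)}$, and note that $\tau/2\le\sigma_G(k)\le\tau$. For every flow,
\begin{equation}\label{eq:identity}
w^G_ak^{a+1}Q_a+w^G_dk^{d+1}Q_d=\omega_GZ\Big(\frac{Q_a}{\sigma_G(k)}+\sigma_G(k)^dQ_d\Big).
\end{equation}
So, with $\sigma_0=\sigma_{G_0}(k_0)$, inequality \eqref{eq:seed} says that $Q_a(g)/\sigma_0+\sigma_0^dQ_d(g)\le\gamma_\epsilon$.

We apply Lemma~\ref{lem:stretch} with $n=K\tau_0$, $h=\delta\tau_0$, $L=\lceil\sqrt{\tau_0}\rceil$, and $W=\lceil\epsilon\tau_0\rceil$. As $k_0\to\infty$, we have $\tau_0\to\infty$, and $(2\Delta+1)/W$ tends to $2(MN+1)\delta/\epsilon=\epsilon/2$. We fix $k_0$, and with it $g$, so large that $\zeta\le1+\epsilon$ and $W\le2\epsilon\tau_0\le4\epsilon\sigma_0$.

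Now let $G$ be either family, and let $k\to\infty$. Put $\sigma=\sigma_G(k)$, $\lambda=\lceil\sigma/\sigma_0\rceil$, and $g^{(k)}=g^\lambda$. Then $\lambda=(1+o(1))\sigma/\sigma_0=\Theta(\tau)$, so these flows satisfy the assumptions of Lemma~\ref{lem:complete}. Also,
\begin{align*}
\frac{Q_a(g^\lambda)}{\sigma}+\sigma^dQ_d(g^\lambda)
&\le\zeta^{d+1}\Big(\frac{Q_a(g)}{\sigma_0}+\sigma_0^dQ_d(g)\Big)+\frac{2cMW}{\sigma_0}+o(1)\\
&\le(1+\epsilon)^{d+1}\gamma_\epsilon+8cM\epsilon+o(1).
\end{align*}
By Lemma~\ref{lem:complete} and \eqref{eq:identity}, there is a tame family whose cost is at most $\omega_GZ$ times the last expression.

In both cases the constant obtained tends to $\gamma$ as $\epsilon\to0$, which completes the proof.
\end{proof}

\section{Equilibrium Inefficiency}\label{sec:ineff}

\subsection{From flows to profiles}
In a nonatomic NG, the cost at equilibrium is given by the derivative of the optimal potential with respect to the demand (see, e.g., \cite{CDS24}). The next lemma is an asymptotic version of this fact for atomic players in dense time.

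\begin{lemma}\label{lem:transfer}
Consider a sequence of demands $\bar k$ and of numbers $Z\to\infty$. Let $\varphi_S$ and $\varphi_\Phi$ be real functions on $(0,\infty)$, with $\varphi_\Phi$ differentiable at $1$. Suppose that for each $G\in\{S,\Phi\}$:
\begin{enumerate}
\item[(a)] $\opt_G(\bar k)\ge(\varphi_G(1)-o(1))Z$;
\item[(b)] for all $\mu,\epsilon>0$ there are route flows $f$, one for each demand in the sequence, such that $G(\mu\bar k\cdot f)\le(\varphi_G(\mu)+\epsilon+o(1))Z$ and $\vol(\mu\bar k\cdot f)=o(Z)$.
\end{enumerate}
Then $\SO(\bar k)=(\varphi_S(1)+o(1))Z$, and $\cost(P)=(\varphi_\Phi'(1)+o(1))Z$ uniformly over the NEs $P$ of $\A[\bar k]$.
\end{lemma}
\begin{proof}
The lower bound on $\SO(\bar k)$ follows from (a) and Lemma~\ref{lem:digit}. For the upper bound, take $f$ as in (b) for $G=S$ and $\mu=1$, and let $y=\bar k\cdot f$. Let each player of class $i$ draw her route from $f_i$, independently of the others. The number $X$ of players in a vertex $v$ in slot $t$ is a sum of independent indicators, with mean $y_v(t)$. Hence $\mathbb E[X(X-1)\cdots(X-r+1)]\le y_v(t)^r$ for all $r\ge1$. The power $X^p$ is a non-negative combination of these products for $1\le r\le p$, with coefficient $1$ for $r=p$. So $\mathbb E[X^p]\le(1+\epsilon)y_v(t)^p+B_\epsilon y_v(t)$ for $2\le p\le D+1$. Such exponents occur in $S_v$ only if $\deg v\ge1$. The expected cost of the profile is therefore at most $(1+\epsilon)S(y)+B_\epsilon\vol(y)$. Since $\epsilon$ is arbitrary, the upper bound follows.

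Now let $P$ be an NE, not necessarily integral, and let $x=x^P$. Fix $\mu,\epsilon>0$, take $f$ as in (b) for $G=\Phi$, and let $y=\mu\bar k\cdot f$. A player who deviates and occupies $v$ at time $t$ pays at rate at most $\ell_v(x_v(t)+1)$. No player of class $i$ gains by deviating to a route drawn from $f_i$. Summing over the players and multiplying by $\mu$, we get
\[
\mu\,\cost(P)\le\sum_v\int y_v\,\ell_v(x_v+1)\,dt\le(1+\epsilon)\sum_v\int y_v\,\ell_v(x_v)\,dt+B_\epsilon\vol(y).
\]
The second inequality holds because $\ell_v(z+1)\le(1+\epsilon)\ell_v(z)+B_\epsilon$ for all $z\ge0$, and no additive term is needed when $\ell_v$ is constant.

Since $\Phi_v$ is convex with derivative $\ell_v$, we have $y_v\ell_v(x_v)\le x_v\ell_v(x_v)+\Phi_v(y_v)-\Phi_v(x_v)$. Also, $\Phi(x)\ge\opt_\Phi(\bar k)$ by Lemma~\ref{lem:digit}. Therefore
\[
\Big(\frac{\mu}{1+\epsilon}-1\Big)\frac{\cost(P)}{Z}\le\frac{\Phi(y)-\Phi(x)}{Z}+o(1)\le\varphi_\Phi(\mu)-\varphi_\Phi(1)+\epsilon+o(1),
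\]
where the $o(1)$ terms do not depend on $P$. Let $\epsilon\to0$. For $\mu>1$, we obtain that $(\varphi_\Phi(\mu)-\varphi_\Phi(1))/(\mu-1)$ bounds the limit superior of $\cost(P)/Z$ from above. For $\mu<1$, the coefficient on the left is negative, and the same quotient bounds the limit inferior from below. Finally, let $\mu\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that \eqref{eq:star} holds, and let $\beta=\beta(a,d)$. Since $k_i/(kq_i)\to1$ for all $i$, replacing $\mu\bar k$ by $\mu k\bar q$ changes the load of any flow by a factor of $1+o(1)$. By \eqref{eq:basic}, the same is true of its cost. So Theorem~\ref{thm:flows} provides the assumptions of Lemma~\ref{lem:transfer}, with $Z=k^{1+\beta}$ and $\varphi_G(\mu)=\gamma\,\omega_G\,\mu^{1+\beta}$. As $\omega_S=1$, we get $\SO(\bar k)=(\gamma+o(1))Z$. Both $\PoA(\bar k)$ and $\PoS(\bar k)$ tend to
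\[
(1+\beta)\,\omega_\Phi=(a+1)\Big(\frac1{a+1}+\frac d{d+1}\Big)(a+1)^{-\frac d{d+1}}(d+1)^{-\frac1{d+1}}=\rho(a,d).
\]

It remains to consider the type $(0,0)$ in the presence of free vertices. Here, low vertices have constant latencies, and a haven is final or lies on a free cycle. Call a route \emph{safe} if all its arcs up to its first haven are low. Since $d=0$, every class has a safe route. Let $p_i>0$ be the least cost of a safe route of class $i$ for a player who is alone in the network.

Whatever the others do, a player of class $i$ can pay at most $p_i$. She follows a cheapest safe route to its first haven. If the haven is final, she stops. Otherwise, she goes around a free cycle until everyone else has finished, and then continues. So every NE costs at most $\sum_ik_ip_i$.

Conversely, consider an integral profile in which exactly $r$ players pay less than the value $p_i$ of their class. The route of such a player is not safe, so her first high arc is taken before she reaches a haven. Any $N$ consecutive arcs before it contain a cycle, and hence an arc that is not free. As she pays less than $p_i$, her first high arc lies in one of the first $T$ positions, where $T$ depends only on $\A$. Thus, some high vertex has load at least $r/(T|V|)$ in some slot, and the profile costs $\Omega(r^2)$. It also costs at least $\sum_ik_ip_i-O(r)$. The larger of these two bounds is at least $\sum_ik_ip_i-O(\sqrt k)$. By Lemma~\ref{lem:digit}, this is a lower bound for all profiles. Hence the SO and all the NEs cost $(\gamma+o(1))k$, with $\gamma=\sum_iq_ip_i$.
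\end{proof}

\begin{remark}
The proof uses only that no player gains by switching to a fixed route, and its inequalities can be averaged over $P$. So the ratio $\rho(a,d)$ also applies to the expected cost of finitely supported mixed, correlated, and coarse correlated equilibria.
\end{remark}

\subsection{Arbitrary demands}\label{sec:uniform}
We now let the classes grow at unrelated rates. A small class with an expensive type may then cost as much as a large class with a cheap one. In the spirit of the asymptotic decomposition of \cite{WMCX21}, we split the classes into groups that do not interact to first order. In our setting, groups are kept apart either by the vertices they use or by their time scales.

We say that $\A$ is \emph{resonant} if it has vertices of degrees $0\le j_1<j_2<j_3$ such that $\frac1{j_1+1},\frac1{j_2+1},\frac1{j_3+1}$ form an arithmetic progression. No three of the numbers $1,\frac12,\frac13,\frac14,\frac15$ do so, and hence networks with $D\le4$ are not resonant. Let $(a_i,d_i)$ be the type of the network obtained from $\A$ by keeping only class $i$.

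\begin{theorem}\label{thm:uniform}
Let $\A$ be a polynomial network that has no free vertex and is not resonant. As $|\bar k|\to\infty$ over all demands, $\PoA(\bar k)-\PoS(\bar k)\to0$, and
\[
\liminf\PoA(\bar k)=\min_i\rho(a_i,d_i),\qquad\limsup\PoA(\bar k)=\max_i\rho(a_i,d_i).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, each $\rho(a_i,d_i)$ is the limit along the demands in which only class $i$ is present. It therefore suffices to show that every sequence of demands with $|\bar k|\to\infty$ has a subsequence along which the PoA and the PoS tend to the same weighted average of these numbers.

Let $\beta_i=\beta(a_i,d_i)$ and $Z=\max_ik_i^{1+\beta_i}$. Pass to a subsequence in which each $k_i^{1+\beta_i}/Z$ converges and each $k_i$ is constant or tends to infinity. Class $i$ is \emph{major} if $k_i^{1+\beta_i}/Z$ has a positive limit, and \emph{minor} otherwise. Partition the major classes into groups according to their types.

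Consider a group $\Gamma$, with type $(a_\Gamma,d_\Gamma)$, exponent $\beta_\Gamma$, and $k_\Gamma$ players. By Definition~\ref{def:type}, the network with only the classes in $\Gamma$ has the same type. The shares of these classes in $k_\Gamma$ have positive limits. So Theorem~\ref{thm:flows} applies to $\Gamma$, with constants $\gamma_\Gamma$ and $\omega_{G,\Gamma}$. Let $b_\Gamma=\gamma_\Gamma\lim k_\Gamma^{1+\beta_\Gamma}/Z>0$. We verify the assumptions of Lemma~\ref{lem:transfer} for
\[
\varphi_G(\mu)=\sum_\Gamma b_\Gamma\,\omega_{G,\Gamma}\,\mu^{1+\beta_\Gamma}.
\]
Assumption (a) follows from Theorem~\ref{thm:flows} and the inequality $G(x+y)\ge G(x)+G(y)$.

For (b), route each minor class by a tame family of its own, or by a fixed route if $k_i$ is constant. Its cost and volume are $O(1+k_i^{1+\beta_i})=o(Z)$. Route each group by a near-optimal tame family from Theorem~\ref{thm:flows}, taken at $k=\mu k_\Gamma$. The total volume is $o(Z)$. Up to a factor of $1+o(1)$, the load of $\Gamma$ is $y_\Gamma+z_\Gamma$, as in the definition of tameness. A direct calculation shows that its time scale is
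\[
\tau_\Gamma=\Theta\big(Z^{\nu_\Gamma/(1+\nu_\Gamma)}\big),\qquad\text{where }\nu_\Gamma=\frac1{a_\Gamma+1}-\frac1{d_\Gamma+1}.
\]
The loads $y_{\Gamma'}$ with $\nu_{\Gamma'}<\nu_\Gamma$ are supported on $o(\tau_\Gamma)$ slots. Move the part of $y_\Gamma$ that lies in these slots to $z_\Gamma$. Each slot contributes $O(Z/\tau_\Gamma)$, so we still have $S(z_\Gamma)=o(Z)$. Now the loads $y_\Gamma$ of groups with different values of $\nu$ use different slots.

Consider two distinct groups with $\nu_\Gamma=\nu_{\Gamma'}$. We claim that $\{a_\Gamma,d_\Gamma\}$ and $\{a_{\Gamma'},d_{\Gamma'}\}$ are disjoint. This is clear if $\nu_\Gamma=0$, so let $\nu_\Gamma>0$. If $a_\Gamma=a_{\Gamma'}$ or $d_\Gamma=d_{\Gamma'}$, then the two types coincide. If $d_\Gamma=a_{\Gamma'}$, then $a_\Gamma<d_\Gamma<d_{\Gamma'}$ show that $\A$ is resonant; indeed, in the absence of free vertices both components of a type are degrees of vertices. The case $d_{\Gamma'}=a_\Gamma$ is symmetric. So $y_\Gamma$ and $y_{\Gamma'}$ use different vertices.

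The loads $y_\Gamma$ thus have pairwise disjoint supports, and $G(\sum_\Gamma y_\Gamma)=\sum_\Gamma G(y_\Gamma)$. By \eqref{eq:basic}, all the other loads add $o(Z)$. This proves (b). By Lemma~\ref{lem:transfer}, the PoA and the PoS both tend to $\sum_\Gamma b_\Gamma\,\rho(a_\Gamma,d_\Gamma)/\sum_\Gamma b_\Gamma$.
\end{proof}

Since $\rho(0,1)=3/\sqrt8<1.061$ and $\rho(0,4)=9\cdot5^{-6/5}<1.305$, Lemma~\ref{lem:rho} gives the following.

\begin{corollary}
Let $\A$ be a polynomial network with no free vertex. If its latencies are affine, then $\PoA(\bar k)<1.061$ for all but finitely many demands $\bar k$. If they have degree at most four, then $\PoA(\bar k)<1.305$ for all but finitely many demands.
\end{corollary}

\section{Finding the Limit}

Theorem~\ref{thm:main} reduces the heavy-traffic PoA to the type. In this section we study which types occur and how hard it is to find the type. We say that a network has a \emph{deadline} if there is a time by which all its strategies end.

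\begin{theorem}\label{thm:types}
For all integers $0\le a\le d$, there is a polynomial network of type $(a,d)$ with one clock, one class, and three vertices. On the other hand, a polynomial network that has a deadline, or has a single clock that is never reset, has $a=d$.
\end{theorem}
\begin{proof}
In the network of Figure~\ref{fig:gate}, let $\ell_s(z)=z^a$ and $\ell_b(z)=z^d$. No edge leaves $u$, so all the arcs of $H_1$ have label $s$ or $b$. Staying in $s$ forever is an infinite walk, so the first component of the type is $a$. All havens are final and every route has an arc with label $b$, so the second component is $d$.

For the second claim, it suffices to show that every infinite walk visits a final state. Indeed, every class then has a low route, which is an escape of degree at most $a$. With a deadline there are no infinite walks, since each of their prefixes would extend to a route. With a single clock that is never reset, an infinite walk reaches a state in which the clock has the value $\chi+1$. From then on, waiting has no effect on the guards. So the edges that lead from this state to the target can all be taken with no delay, and the state is final.
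\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:types}, the possible limits for proportionally growing demands are exactly the numbers $\rho(a,d)$, and their supremum is $2$.

The theorems also bear on the doubt, expressed in \cite{AGK18}, that TNGs can be reduced to NGs in the way that global TNGs can. In a fixed finite untimed network with polynomial latencies, the PoA tends to $1$ \cite{WMRX23}. So no such network has the same PoA as that of Example~\ref{ex:gate} for every number of players.

We turn to the computational problem. Constants are given in binary, and polynomials by their lists of coefficients.

\begin{theorem}\label{thm:pspace}
The type of a polynomial network can be computed in polynomial space. Deciding whether the limit in Theorem~\ref{thm:main} is $1$ is PSPACE-complete. Hardness holds already for one class and nonzero affine latencies.
\end{theorem}
\begin{proof}
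A state has polynomial size. Whether two states are joined by an arc, and whether a state is final, are reachability questions over the states, so they are in PSPACE. The same then holds for membership in $H_i$, for lying on a cycle of degree at most $j$, and for the existence of a route or an infinite walk of degree at most $j$. For escapes, we add a binary counter up to $N$. Trying $j=0,\dots,D$ yields first $a$ and then $d$. By Lemma~\ref{lem:rho}, the limit is $1$ iff $a=d$.

For hardness, we use the fact that reachability in timed networks with non-strict guards is PSPACE-complete (\cite{AL02}; see also \cite{AGK18}). Given a timed network and two vertices $s'$ and $u'$, give all its vertices latency $1$, and add a disjoint copy of Figure~\ref{fig:gate} with a fresh clock $x$. Add an edge from $s$ to $s'$ that has guard $x=1$ and resets all the clocks, and an unguarded edge from $u'$ to $u$. There is one class, from $s$ to $u$.

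If $u'$ is reachable from $s'$, then by digitization it is reachable by an integral path. So there is a route of degree $0$, and the type is $(0,0)$. Otherwise, every route has an arc with label $b$, and the type is $(0,1)$. The limit is $1$ in the first case and $3/\sqrt8$ in the second.
\end{proof}

\section{Discussion and Future Work}

We have shown that with polynomial latencies and proportionally growing demand, every timed network is, in the limit, exactly as inefficient as a network with one waiting area and one bottleneck. The proof also locates the inefficiency. By \eqref{eq:identity}, when $a<d$ the social cost and the potential define the same optimization problem on two time scales, whose ratio is $\sigma_\Phi/\sigma_S=((a+1)/(d+1))^{1/(d+1)}<1$. The potential, which determines the cost of equilibria, favors the same schedules as the planner does, but runs them too fast.

Several problems remain open. Theorem~\ref{thm:uniform} does not cover networks that are resonant or have free vertices. The smallest resonance involves the types $(1,2)$ and $(2,5)$, where the bottleneck of one class can serve as the waiting area of another on the same time scale. We do not know whether the bound $2$ holds for all degrees when the classes grow at unrelated rates. Our proof also gives no rate of convergence and no algorithm for the constant $\gamma$. Since a timed network can have exponentially long periods \cite{AGK18}, the number of players needed to approach the limit may be very large.

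Finally, our players choose their timed paths in advance. When they can observe and react to each other, as in \cite{BMSS20,GMS22}, threats support additional equilibria, and it would be interesting to find their heavy-traffic limits.

\begin{thebibliography}{99}
\small
\bibitem{AL02} L.~Aceto and F.~Laroussinie. Is your model checker on time? On the complexity of model checking for timed modal logics. \emph{J. Logic and Algebraic Programming}, 52--53, 2002.
\bibitem{ADGMS11} S.~Aland, D.~Dumrauf, M.~Gairing, B.~Monien, and F.~Schoppmann. Exact price of anarchy for polynomial congestion games. \emph{SIAM J. Computing}, 40(5), 2011.
\bibitem{AD94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science}, 126(2), 1994.
\bibitem{AD+08} E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden. The price of stability for network design with fair cost allocation. \emph{SIAM J. Computing}, 38(4), 2008.
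\bibitem{ADL90} R.~Arnott, A.~de~Palma, and R.~Lindsey. Economics of a bottleneck. \emph{J. Urban Economics}, 27(1), 1990.
\bibitem{AGK17} G.~Avni, S.~Guha, and O.~Kupferman. Timed network games. In \emph{Proc. MFCS}, 2017.
\bibitem{AGK18} G.~Avni, S.~Guha, and O.~Kupferman. Timed network games with clocks. In \emph{Proc. MFCS}, 2018. arXiv:1808.04882.
\bibitem{AGK23} G.~Avni, S.~Guha, and O.~Kupferman. Timed network games. \emph{Information and Computation}, 290:104996, 2023.
\bibitem{BMW56} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem{BMSS20} N.~Bertrand, N.~Markey, S.~Sadhukhan, and O.~Sankur. Dynamic network congestion games. In \emph{Proc. FSTTCS}, 2020. arXiv:2009.13632.
\bibitem{CK05} G.~Christodoulou and E.~Koutsoupias. The price of anarchy of finite congestion games. In \emph{Proc. STOC}, 2005.
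\bibitem{Chu95} X.~Chu. Endogenous trip scheduling: the Henderson approach reformulated and compared with the Vickrey approach. \emph{J. Urban Economics}, 37(3), 1995.
\bibitem{CCMS20} R.~Colini-Baldeschi, R.~Cominetti, P.~Mertikopoulos, and M.~Scarsini. When is selfish routing bad? The price of anarchy in light and heavy traffic. \emph{Operations Research}, 68(2), 2020. arXiv:1703.00927.
\bibitem{CDS24} R.~Cominetti, V.~Dose, and M.~Scarsini. The price of anarchy in routing games as a function of the demand. \emph{Mathematical Programming}, 203, 2024.
\bibitem{FS07} L.~Fleischer and M.~Skutella. Quickest flows over time. \emph{SIAM J. Computing}, 36(6), 2007.
\bibitem{GMS22} A.~Goeminne, N.~Markey, and O.~Sankur. Non-blind strategies in timed network congestion games. In \emph{Proc. FORMATS}, 2022. arXiv:2207.01537.
\bibitem{Hen74} J.~V. Henderson. Road congestion: a reconsideration of pricing theory. \emph{J. Urban Economics}, 1(3), 1974.
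\bibitem{HMP92} T.~A. Henzinger, Z.~Manna, and A.~Pnueli. What good are digital clocks? In \emph{Proc. ICALP}, 1992.
\bibitem{HMRT11} M.~Hoefer, V.~S. Mirrokni, H.~R\"oglin, and S.-H. Teng. Competitive routing over time. \emph{Theoretical Computer Science}, 412(39), 2011.
\bibitem{KS11} R.~Koch and M.~Skutella. Nash equilibria and the price of anarchy for flows over time. \emph{Theory of Computing Systems}, 49(1), 2011.
\bibitem{KP09} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. \emph{Computer Science Review}, 3(2), 2009.
\bibitem{Ros73} R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International J. Game Theory}, 2, 1973.
\bibitem{SST18} M.~Scarsini, M.~Schr\"oder, and T.~Tomala. Dynamic atomic congestion games with seasonal flows. \emph{Operations Research}, 66(2), 2018. arXiv:1606.05691.
\bibitem{Vic69} W.~S. Vickrey. Congestion theory and transport investment. \emph{American Economic Review}, 59(2), 1969.
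\bibitem{WMCX21} Z.~Wu, R.~H. M\"ohring, Y.~Chen, and D.~Xu. Selfishness need not be bad. \emph{Operations Research}, 69(2), 2021. arXiv:1712.07464.
\bibitem{WMRX23} Z.~Wu, R.~H. M\"ohring, C.~Ren, and D.~Xu. A convergence analysis of the price of anarchy in atomic congestion games. \emph{Mathematical Programming}, 199, 2023. arXiv:2007.14769.
\end{thebibliography}

\end{document}
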